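# Expressiveness of Multi-Focused Answer Sets When the Order Must Not Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

In communicating answer set programming, $k$ agents can take turns discarding the answer sets that are not minimal from their own point of view. For propositional normal programs and a prescribed order of the agents, brave reasoning is then $\Sigma^P_{k+1}$-complete. We ask how much of this expressiveness remains if the result may not depend on the order. For every fixed non-empty set $\mathcal F$ of orders, we show that brave reasoning on programs promised to give the same result for all orders in $\mathcal F$ is $\Sigma^P_{\lambda(\mathcal F)+1}$-complete, where $\lambda$ is an explicit combinatorial parameter. Allowing all orders leaves only $\Sigma^P_2$. When $\mathcal F$ consists of the linear extensions of a hierarchy of leaders and followers, we obtain a closed formula for $\lambda$. If the hierarchy is part of the input, two layers already give PSPACE-completeness. We then require only that the answer to the query be the same for all orders. In this case no level of the polynomial hierarchy is lost. If, in addition, the orders produce at most a fixed number $r$ of different results, the problem is $\Sigma^P_{r+1}$-complete, with no bound on the number of agents.

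## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1988). In communicating ASP, several such programs consult one another. Bauters et al. (2013) added a mechanism called focusing. A first agent keeps the answer sets in which its own conclusions are minimal, a second agent does the same with what is left, and so on. They proved that each agent in the sequence contributes one level of the polynomial hierarchy.

Their reduction assigns a particular quantifier to each position in the sequence, and they observe that changing the order can change the result. In a network of agents, however, the order is often only partly under control. A manager may be certain to act before her staff, while nothing determines which department acts first. A program for such a network should give the same result for every order that can occur. We call such a program *confluent*, and we ask what confluent programs can express.

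One might expect the answer to be governed by the longest chain of agents whose relative order is guaranteed. This is wrong. Suppose that $m\ge 1$ leaders act in an unknown order and are succeeded by one common follower. Brave reasoning for confluent normal programs is then $\Sigma^P_3$-complete, whatever $m$ is. With two common followers, who also act in an unknown order, it is $\Sigma^P_{m+2}$-complete.

Our main result, Corollary 1, gives the exact level for every fixed set of orders. The completeness theorem of Bauters et al. is the case of a single order. We derive a formula for all partially ordered hierarchies, and we find the largest fraction of orders that can be allowed at each level. We also determine the complexity of recognising that all orders give the same result.

We then consider the weaker requirement that all orders agree on the query. Here $k$ agents retain their full power, but only if the order leaves a trace in the surviving answer sets: a bound of $r$ on the number of possible results gives the same complexity as a bound of $r$ on the number of agents.

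All programs are propositional, and they are normal unless stated otherwise. The proofs are in the appendix.

## 2 Background on communicating programs

We recall the definitions of Bauters et al. (2013). A *communicating normal program* $\mathcal P$ is a finite set of named component programs. A rule of component $Q$ has a literal of $Q$ as its head. Its body consists of *situated literals* $R{:}l$, each possibly preceded by $\mathit{not}$. Inside $Q$ we abbreviate $Q{:}l$ to $l$. *Disjunctive* programs also allow disjunctions in heads.

An interpretation $x$ is a consistent set of situated literals, and $x_Q=\{l\mid Q{:}l\in x\}$ is its projection on $Q$. To form the reduct $Q^x$, evaluate in $x$ every body element that uses $\mathit{not}$ or refers to another component. Delete the rules with a false such element, and delete the true such elements from the other rules. Then $x$ is an *answer set* if $x_Q$ is a minimal model of $Q^x$ for every $Q$.

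A set $A$ of $k\geq1$ components is designated for focusing. We call these components *agents*, and there may be other components. A *word* is a sequence of distinct agents, and an *order* is a word containing all of them. We write $w_i$ for the $i$-th agent of $w$, $w[i]$ for its prefix of length $i$, and $\varepsilon$ for the empty word.

Write $y<_a x$ if $y_a\subsetneq x_a$. The set $S_w$ of *$w$-focused answer sets* is defined by letting $S_\varepsilon$ be the set of all answer sets and

$$S_{wa}=\{x\in S_w\mid \text{there is no } y\in S_w \text{ with } y<_a x\}.$$

For an order $\pi$, we call $S_\pi$ its *outcome*. *Brave* reasoning asks whether a given situated literal belongs to some member of the outcome, and *cautious* reasoning asks whether it belongs to all members.

For normal programs, membership in $S_\varepsilon$ is decidable in polynomial time. By induction, membership in $S_w$ is in $\Pi^P_j$ for words of length at most a fixed $j$. For words of arbitrary length it is in PSPACE.

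For lower bounds we use quantified Boolean formulas (QBFs) of the form

$$\Phi=\exists X_d\,\neg\exists X_{d-1}\cdots\neg\exists X_0\;\psi ,\tag{1}$$

where $\psi$ is propositional and $d\ge1$. Deciding their truth is $\Sigma^P_{d+1}$-complete for fixed $d$, and PSPACE-complete in general (Stockmeyer 1976; Wrathall 1976).

An assignment of *rank* $j$ gives values to $X_d,\dots,X_j$. For $j\ge1$, its *successors* are its extensions of rank $j-1$. An assignment of rank $0$ is *good* if it satisfies $\psi$. An assignment of positive rank is *good* if it has no good successor. Thus $\Phi$ is true exactly when some assignment of rank $d$ is good.

Several of our problems come with a promise about the input. Membership in a class then means that some language in the class gives the right answer on all inputs satisfying the promise. Hardness refers to polynomial-time many-one reductions whose outputs always satisfy the promise.

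## 3 Confluent programs

**Example 1.** In the printer example of Bauters et al. (2013), the four answer sets describe printers that are silent or loud, and stylish or dull. The boss objects to the silent stylish printer, the employee to the other three, and the manager to the two loud ones. If the boss acts before the employee, only the silent dull printer remains. Otherwise only the silent stylish one remains. The position of the manager is irrelevant.

**Definition 1.** A *schedule* is a non-empty set $\mathcal F$ of orders of $A$. A word is *admissible* if it is a prefix of an order in $\mathcal F$. A program is *$\mathcal F$-confluent* if all orders in $\mathcal F$ have the same outcome.

The program of Example 1 is confluent for the three orders in which the boss precedes the employee. Reasoning with an $\mathcal F$-confluent program always refers to the common outcome.

Our upper bounds rest on two observations. An agent who acts later has fewer answer sets with which to refute a candidate. Moreover, an agent never removes all the answer sets that refute a candidate in its own view.

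**Lemma 1.** *Let $w$ be a word.*

1. *If $s$ is a prefix of $w$ and $a\notin w$, then $S_w\cap S_{sa}\subseteq S_{wa}$.*
2. *If $a\notin w$ and $x\in S_w\setminus S_{wa}$, then $y<_a x$ for some $y\in S_{wa}$.*
3. *The set $U_w=S_w\cap\bigcap_{a\notin w}S_{wa}$ is the intersection of the outcomes of all orders beginning with $w$.*

A member of the common outcome must survive an agent even when that agent acts as early as the schedule permits. This suggests measuring the earliest opportunity of an agent, rather than its actual position.

**Definition 2.** Let $w$ be admissible and let $a$ occur in $w$. The *release position* $e_w(a)$ is the least $i\geq1$ for which $w[i-1]\,a$ is admissible. The *depth* of $w$ is $\nu(w)=\max_{a\in w}e_w(a)$, with $\nu(\varepsilon)=0$. Put

$$
\begin{aligned}
\alpha(\mathcal F)&=\min\{\nu(w)\mid w\text{ is admissible and }|w|=k-1\},\\
\beta(\mathcal F)&=1+\max_{t\in A}\ \min\{\nu(w)\mid wt\text{ is admissible}\},\\
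\lambda(\mathcal F)&=\max\{\alpha(\mathcal F),\beta(\mathcal F)\}.
\end{aligned}
$$

The release position of an agent is at most its actual position, and it does not change when $w$ is extended. In particular, $1\le\lambda(\mathcal F)\le k$.

The two terms describe two ways of reaching a level $d$. If $\alpha\ge d$, every allowed order contains an agent who is released at position $d$ or later and is not last. This agent can complete a computation, after which another agent can erase the auxiliary answer sets. If $\beta\ge d$, some fixed agent $t$ is always preceded by a word of depth at least $d-1$. It can add one level to the computation of its predecessors.

**Example 2.** For a single order, $\alpha=k-1$ and $\beta=k$, so $\lambda=k$. For an order together with its reverse, and $k\ge2$, we get $\lambda=k-1$. If every agent is first in some allowed order, all release positions equal $1$ and $\lambda=1$. This already happens for the $k$ cyclic shifts of one order.

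**Proposition 1.** *Fix a schedule $\mathcal F$. For $\mathcal F$-confluent normal programs, membership of an interpretation in the common outcome is in $\Pi^P_{\lambda(\mathcal F)}$.*

## 4 Simulating Quantifiers without a Fixed Order

To match Proposition 1, we must evaluate a QBF along an order that is not known in advance, and then remove every trace of that order. It is convenient to describe the answer sets and their comparisons directly.

**Definition 3.** An *elimination forest* is a finite rooted forest in which each non-root node is labelled with an agent, and no node has the same label as its parent. Initially all nodes are *alive*. When agent $a$ acts, the parent of every living node labelled $a$ *dies*. The death of a node does not affect its descendants.

A *succinct description* of the forest codes its nodes by distinct bit strings of a common length. It consists of Boolean circuits that recognise the nodes and the roots, and compute labels and parents.

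**Lemma 2.** *From a succinct description of an elimination forest one can compute in polynomial time a communicating normal program, consisting of the agents and one further component $G$, such that:*

- *the answer sets correspond bijectively to the nodes;*
- *for every word $w$, the set $S_w$ corresponds to the nodes alive after $w$;*
- *$G{:}\mathit{goal}$ holds exactly at the roots, and $G{:}\mathit{other}$ exactly at the remaining nodes.*

**Example 3.** Leaves never die. Hence a node with a leaf child labelled $b$ is dead as soon as $b$ has acted.

Now give a node $x$ a child labelled $a$, whose only child is a leaf labelled $b$. This pair of nodes kills $x$ precisely when $a$ acts before $b$. We call it a *guard for "$b$ before $a$"*. After any order, the upper node of the guard is dead and its leaf is alive, so the guard itself does not record the order.

The next construction evaluates an assignment along a predicted word $w$. It disables itself if the prediction fails.

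**Definition 4.** Let $x$ be a node associated with an assignment $u$ of rank $j\ge1$. Let $wa$ be a word with $|w|\ge j-1$, where $a$ is not the label of $x$. *Attaching the test $(w,a)$* to $x$ adds the following fresh nodes.

1. For each successor of $u$, the node $x$ gets a child labelled $a$ and associated with that successor. These children are the *top nodes*.
2. Recursively, each new node with an assignment of rank $i\ge1$ gets a child labelled $w_i$ for each successor of that assignment.
3. In steps 1 and 2, nodes for rank-$0$ assignments that are not good are omitted. The nodes added so far are the *evaluation nodes*.
4. Each evaluation node gets a leaf child labelled $b$ for every agent $b\notin wa$.
5. Each top node gets a guard for "$w_{i-1}$ before $w_i$" for every $i$ with $2\le i\le |w|$.

**Lemma 3.** *The test $(w,a)$ has the following properties.*

1. *If $u$ is not good, then $x$ is dead after $wa$.*
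2. *If $u$ is good and a top node is alive after a word $s$ not containing $a$, then $s$ is a prefix of $w$ and $|s|<j-1$.*
3. *If $wa$ omits an agent, then after every order the living nodes of the test are exactly its leaves.*

Thus a test can kill a good node only if $a$ acts too early along the predicted word. A large release position excludes exactly this possibility. We can therefore attach tests for all allowed orders at once.

**Proposition 2.** *Fix a schedule $\mathcal F$ and let $d=\lambda(\mathcal F)$. From a QBF of the form (1) one can compute in polynomial time an $\mathcal F$-confluent normal program such that the members of its outcome containing $G{:}\mathit{goal}$ correspond bijectively to the good assignments of rank $d$. The other members are exactly those containing $G{:}\mathit{other}$.*

Together, Propositions 1 and 2 give our main result.

**Corollary 1.** *For every fixed schedule $\mathcal F$, brave reasoning on normal programs promised to be $\mathcal F$-confluent is $\Sigma^P_{\lambda(\mathcal F)+1}$-complete. Cautious reasoning is $\Pi^P_{\lambda(\mathcal F)+1}$-complete.*

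If all orders are allowed, any number of agents is therefore only as powerful as one. Yet rather few orders have to be forbidden to regain higher levels.

**Proposition 3.** *Let $2\le d\le k$. The maximum of $|\mathcal F|/k!$ over all schedules on $k$ agents with $\lambda(\mathcal F)\ge d$ is*

$$
1-\frac1k\quad\text{if } d=2,\qquad
1-\frac dk\quad\text{if } 3\le d<k,\qquad
\frac1{k(k-1)}\quad\text{if } 3\le d=k .
$$

For instance, with $1000$ agents there is a schedule containing $99\%$ of all orders for which brave reasoning on confluent programs is $\Sigma^P_{11}$-hard.

So far confluence has been a promise. For the schedule of all orders, we can also determine the cost of checking it.

**Proposition 4.** *For fixed $k\ge2$, deciding whether all orders of the $k$ agents of a normal program have the same outcome is $\Pi^P_{\max\{k,3\}}$-complete. If $k$ is part of the input, the problem is PSPACE-complete.*

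## 5 Order-Invariant Queries

A user who asks a single question may not care whether the whole outcome depends on the order.

**Example 4.** The program of Example 1 has two different outcomes. In both, the selected printer is silent.

**Definition 5.** A situated literal is *order-invariant* in a program if brave reasoning about it gives the same answer for all $k!$ orders.

Unlike confluence, this requirement does not lower the complexity. The agents can share out the quantifiers according to the order in which they happen to act.

**Proposition 5.** *For normal programs with a fixed number $k\ge 1$ of agents, brave reasoning about a literal promised to be order-invariant is $\Sigma^P_{k+1}$-complete. If $k$ is part of the input, it is PSPACE-complete.*

The programs in this reduction have many different outcomes, although all outcomes agree on the query. The next result shows how many are needed for each level.

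**Proposition 6.** *Fix $r\ge1$. Consider normal programs with any number of agents, promised to have at most $r$ distinct outcomes over all orders. Brave reasoning about a literal promised to be order-invariant is $\Sigma^P_{r+1}$-complete. Hardness holds with $2r$ agents.*

Disjunction adds exactly one level to these classifications.

**Proposition 7.** *For communicating disjunctive programs, Corollary 1, the fixed-$k$ part of Proposition 5, and Proposition 6 hold with the index of each complexity class increased by one.*

Table 1 collects the results on brave reasoning.

**Table 1.** Completeness results for brave reasoning, with $\mathcal F$, $k$ or $r$ fixed.

| Promise | Normal | Disjunctive |
|---|---|---|
| same outcome for all orders in $\mathcal F$ | $\Sigma^P_{\lambda(\mathcal F)+1}$ | $\Sigma^P_{\lambda(\mathcal F)+2}$ |
| same outcome for all orders | $\Sigma^P_2$ | $\Sigma^P_3$ |
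| order-invariant literal, $k$ agents | $\Sigma^P_{k+1}$ | $\Sigma^P_{k+2}$ |
| order-invariant literal, at most $r$ outcomes | $\Sigma^P_{r+1}$ | $\Sigma^P_{r+2}$ |

## 6 Case Study: hierarchies of leaders and followers

A *hierarchy* is a strict partial order $\prec$ on the agents. If $a\prec b$, then $a$ must act before $b$, and we call $a$ a *leader* of $b$ and $b$ a *follower* of $a$. The schedule $\mathcal F_\prec$ consists of all linear extensions of $\prec$. Although it can be exponentially large, its level depends on only three numbers:

- $n$, the number of agents that have a follower;
- $p$, the maximum over $t\in A$ of the number of agents whose only follower is $t$;
- $q$, the maximum over $t\in A$ of the number of agents $a$ with $a\prec b\prec t$ for some $b$.

**Proposition 8.** *If $\prec$ is empty, then $\lambda(\mathcal F_\prec)=1$. Otherwise*

$$\lambda(\mathcal F_\prec)=\max\{\,n-p+1,\ q+2\,\}.$$

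**Table 2.** Completeness results for brave reasoning on confluent normal programs.

| Hierarchy | $(n,p,q)$ | Class |
|---|---|---|
| chain of $m\ge2$ agents | $(m-1,1,m-2)$ | $\Sigma^P_{m+1}$ |
| one leader, $m\ge2$ unordered followers | $(1,0,0)$ | $\Sigma^P_3$ |
| $m\ge 1$ unordered leaders, one common follower | $(m,m,0)$ | $\Sigma^P_3$ |
| $m\ge 1$ unordered leaders, two unordered common followers | $(m,0,0)$ | $\Sigma^P_{m+2}$ |
| $m\ge2$ disjoint leader–follower pairs | $(m,1,0)$ | $\Sigma^P_{m+1}$ |

**Example 5.** Let agents $1$ and $2$ both lead agents $3$ and $4$, so that $\lambda=3$. To evaluate a QBF with $d=3$, take a root for each assignment of rank $3$. Attach to it the tests $(12,3)$, $(12,4)$, $(21,3)$ and $(21,4)$.

Suppose that the order is $2143$. The guards disable the two tests that predicted $12$. Agents $2$ and $1$ evaluate the other two tests. Agent $4$ then kills the roots that are not good, and it erases the evaluation nodes of the tests intended for agent $3$. Finally, agent $3$ erases the evaluation nodes that agent $4$ has used. What remains are the good roots and the leaves of the tests, as for every other allowed order.

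A single follower could not do both jobs, since by Lemma 1(2) some of its reasons for killing a root would remain in the outcome.

**Proposition 9.** *Given a hierarchy $\prec$ and a normal program promised to be $\mathcal F_\prec$-confluent, brave reasoning is PSPACE-complete. This holds even if the hierarchy consists of disjoint leader–follower pairs.*

## 7 Related Work

The closest work is that of Bauters et al. (2013), who introduced the semantics studied here. They prove $\Sigma^P_{k+1}$-completeness for normal programs and membership in $\Sigma^P_{k+2}$ for disjunctive programs, in both cases for one prescribed order. They illustrate the dependence on the order with the printer example. We know of no earlier complexity classification under a requirement of order independence.

Other formalisms also gain a level with each layer. These include the linear hierarchies of agents of Van Nieuwenborgh et al. (2007), nested circumscription (Cadoli et al. 2005), and ASP with quantifiers (Amendola et al. 2019). In each case the input prescribes the sequence or nesting of the layers.

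Successive selection by several preference relations is well known in choice theory (Manzini and Mariotti 2007). Houy and Tadenuma (2009) study the consistency and order independence of the resulting choice functions. Apt (2004) treats order independence for the elimination of dominated strategies. These works give conditions for independence, whereas we determine the computational power that is compatible with it. The term *order-invariant* is borrowed from finite model theory (Libkin 2004), where the order is on the elements of a structure.

Three ingredients of our proofs are standard. The evaluation nodes form the usual game tree of a QBF. Making a value fixed by minimising both it and its complement goes back to de Kleer and Konolige (1989), and it is also used in the reduction of Bauters et al. The disjunctive case uses the saturation technique of Eiter and Gottlob (1995).

## 8 Conclusions

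We have determined the complexity of brave and cautious reasoning with multi-focused answer sets under every fixed requirement of the form "these orders must give the same outcome". The level depends on how early the agents can be released and on whether someone remains to erase the auxiliary answer sets. It is not bounded by any function of the height of a hierarchy, unless the polynomial hierarchy collapses. If only the answer to a brave query must be independent of the order, no hierarchy among the agents is needed, and each additional outcome makes one additional level available.

## Appendix A Result proofs

**Lemma 1** (basic properties of focusing).

*Proof.* (1) A member of $S_{sa}$ has no $<_a$-smaller element in $S_s$, and hence none in $S_w\subseteq S_s$.

(2) The relation $<_a$ is a strict partial order on the finite set $S_w$. So every non-minimal element lies above a minimal one.

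(3) Repeated use of (1) shows that a member of $U_w$ survives every continuation of $w$. Conversely, each of the words $w$ and $wa$ extends to an order. An answer set in all the outcomes in question therefore lies in $S_w$ and in every $S_{wa}$. ∎

**Proposition 1** (membership in the common outcome is in $\Pi^P_\lambda$).

*Proof.* Let $O$ be the common outcome. For admissible $w$, put

$$N_w=S_\varepsilon\cap\bigcap_{a\in w}S_{w[e_w(a)-1]\,a}.$$

The words in this intersection have length at most $\nu(w)$, so membership in $N_w$ is in $\Pi^P_{\nu(w)}$. We have

$$O\subseteq N_w\subseteq S_w.\tag{2}$$

The first inclusion holds because all words in the intersection are admissible. For the second, let $x\in N_w$ and suppose inductively that $x\in S_{w[i-1]}$. Since $e_w(w_i)\le i$, Lemma 1(1) with $s=w[e_w(w_i)-1]$ gives $x\in S_{w[i]}$.

Choose an order $vt\in\mathcal F$ with $\nu(v)=\alpha$. For its last agent $t$, choose an admissible word $wt$ with $\nu(w)\le\beta-1$. We claim that

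$$O=\{x\in N_v\mid\text{there is no }y\in N_w\text{ with }y<_t x\}.\tag{3}$$

If $x\in O$, then $x\in N_v$ by (2). Also $x\in S_{wt}$, so no member of $N_w\subseteq S_w$ is $<_t$-smaller than $x$.

Conversely, let $x\in N_v\setminus O$. Then $x\in S_v\setminus S_{vt}$. Lemma 1(2) gives $y<_t x$ with $y\in S_{vt}=O\subseteq N_w$. This proves (3).

The first condition in (3) is in $\Pi^P_\alpha$ and the second is in $\Pi^P_\beta$. Their conjunction is in $\Pi^P_\lambda$. ∎

**Lemma 2** (elimination forests can be realised by programs).

*Proof.* Let the codes have length $m$. The component $G$ guesses a string $x$ with the rules

$$c_i\leftarrow\mathit{not}\ \bar c_i,\qquad \bar c_i\leftarrow\mathit{not}\ c_i\qquad(1\le i\le m).$$

It evaluates the circuits by acyclic normal rules, with one atom per gate. The rule $\mathit{fail}\leftarrow\mathit{not}\ \mathit{node},\mathit{not}\ \mathit{fail}$ rejects strings that are not nodes. Further gates define $\mathit{goal}$ and $\mathit{other}$.

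For each agent $a$, let the *$a$-key* of $x$ be the code of its parent if $x$ is labelled $a$, and its own code otherwise. With further gates, $G$ derives $\mathit{bit}_{a,i,b}$ exactly when bit $i$ of the $a$-key is $b\in\{0,1\}$. It derives $\mathit{up}_a$ exactly when $x$ is not labelled $a$. Agent $a$ consists of the rules

$$\mathit{bit}_{i,b}\leftarrow G{:}\mathit{bit}_{a,i,b},\qquad \mathit{up}\leftarrow G{:}\mathit{up}_a .$$

Since $G$ consults no other component and the agents only copy from $G$, there is exactly one answer set per node.

Different $a$-keys give incomparable projections on $a$. Hence $y<_a x$ holds exactly when the two keys agree, $y$ is labelled $a$, and $x$ is not. A node never has the label of its parent, so this says precisely that $y$ is a child of $x$ labelled $a$. Focusing on $a$ therefore has the effect described in Definition 3. ∎

**Lemma 3** (correctness of tests).

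*Proof.* First let the agents act along $w$. No leaf from step 4 takes effect, and no guard kills a top node. An evaluation node of rank $0$ therefore stays alive. One of rank $i\geq1$ can die only at step $i$, and it does so exactly when one of its evaluation children is alive after $w[i-1]$.

By induction on $i$, an evaluation node of rank $i$ is alive after $w[h]$, for $i\le h\le|w|$, exactly when its assignment is good. Consequently:

> $(*)$ If $s$ is a prefix of $w$ and $|s|\ge j-1$, then some top node is alive after $s$ if and only if $u$ is not good.

Taking $s=w$ proves (1).

Next let $s$ be a word that avoids $a$ and is not a prefix of $w$. Let $i$ be least such that $s[i]$ is not a prefix of $w$. If $s_i\notin w$, the leaves from step 4 kill all top nodes. Otherwise $s_i=w_h$ for some $h>i$. Since $s[i-1]=w[i-1]$, the agent $w_{h-1}$ has not yet acted, and the guards kill all top nodes. Together with $(*)$, this proves (2).

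For (3), every evaluation node has a leaf child by step 4, and so does the upper node of every guard. All these nodes are dead once every agent has acted. The remaining nodes of the test are leaves. ∎

**Succinctness.** In each forest below, a node is identified by a bounded number of assignments, words, agents and type markers. We use these data, suitably padded, as its code. Labels and parents are computable from the code in polynomial time. Recognising a code requires syntactic checks, at most one evaluation of $\psi$, and a check that the indicated test is among those attached. This last check is a finite lookup for a fixed schedule, and it takes polynomial time in the other constructions. Thus the circuits needed for Lemma 2 are computable in polynomial time, even when there are exponentially many tests.

**Proposition 2** (confluent simulation of a QBF with $d=\lambda$).

*Proof.* We first combine tests. Let $x$ be a node with an assignment $u$ of rank $j\ge1$. Let $W$ be a set of admissible words, each of depth at least $j$, each omitting an agent, and none containing the label of $x$.

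For every $v\in W$, take the first agent $a$ in $v$ with $e_v(a)\ge j$, and let $w$ be the prefix of $v$ before $a$. Then $|w|\ge j-1$. Attach the test $(w,a)$ to $x$, and give $x$ no children besides those from these tests. We call this *testing $x$ on $W$*. It has three properties.

(a) If $u$ is not good, then $x$ is dead after every $v\in W$. This is Lemma 3(1).

(b) If $u$ is good, then $x$ survives every order in $\mathcal F$. Indeed, suppose that the test $(w,a)$ chosen for $v$ kills $x$ in such an order, and let $s$ be the prefix of that order before $a$. By Lemma 3(2), $s$ is a prefix of $v$ and $|s|<j-1$. Since $sa$ is admissible, $e_v(a)\le|s|+1<j$, a contradiction.

(c) The surviving nodes of the tests are the same for all orders. This is Lemma 3(3).

Now take one root for each assignment of rank $d$.

*Case $d=1$.* Choose any agent $t$. Give each root a leaf child labelled $t$ for each good successor of its assignment. Every order leaves exactly the good roots and these leaves.

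*Case $d=\alpha\ge2$.* Test each root on the set of admissible words of length $k-1$. All these words have depth at least $d$, and every order in $\mathcal F$ begins with one of them. By (a)–(c), every such order leaves exactly the good roots and the leaves of the tests.

*Case $d=\beta\ge2$.* Choose $t$ such that every word in $W=\{w\mid wt\text{ is admissible}\}$ has depth at least $d-1$. Give each root a child labelled $t$ for each successor of its assignment. Test these children on $W$, which is allowed because the words in $W$ omit $t$.

Consider any order in $\mathcal F$. By (a), the children that are not good die before $t$ acts. By (b), the good children survive to the end. Hence $t$ kills exactly the roots that are not good. The outcome consists of the good roots, the good children and the leaves of the tests.

In each case the outcome is the same for all orders in $\mathcal F$, and Lemma 2 supplies the program. ∎

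**Corollary 1** (the exact level).

*Proof.* For membership, quantify over an interpretation and apply Proposition 1. For hardness, use Proposition 2. The literal $G{:}\mathit{goal}$ is a brave consequence exactly when $\Phi$ is true, and $G{:}\mathit{other}$ is a cautious consequence exactly when $\Phi$ is false. ∎

**Proposition 3** (the largest schedules at each level).

*Proof.* We have $\lambda\ge2$ exactly when some agent is never first. This settles $d=2$, so let $d\ge3$.

If $d<k$, allow the orders in which a fixed agent occupies one of the positions $d,\dots,k-1$. Then $\alpha\ge d$ and $|\mathcal F|/k!=1-d/k$. If $d=k$, allow the orders that end in a fixed word $at$. The release position of $a$ is then $k-1$, so $\beta=k$, and $|\mathcal F|/k!=1/(k(k-1))$.

For the upper bounds, let $s$ range over the admissible words of length $d-1$. Call $a$ *blocked at step $j$* if $a\notin s[j-1]$ and $s[j-1]a$ is not admissible. Let $c_j(s)$ be the number of such agents. Let $f(s)$ be the fraction of the orders beginning with $s$ that belong to $\mathcal F$.

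Choosing successive admissible extensions uniformly at random produces $s$ with probability $1/\prod_{j=1}^{d-1}(k-j+1-c_j(s))$. The expected value of

$$B(s)=f(s)\prod_{j=1}^{d-1}\frac{k-j+1-c_j(s)}{k-j+1}$$

is therefore $|\mathcal F|/k!$. So any upper bound on all the $B(s)$ also bounds $|\mathcal F|/k!$.

*Suppose that $\alpha\ge d$,* which implies $d<k$. Let $Z$ be the set of agents blocked at all steps $1,\dots,d-1$ of $s$. Every allowed order beginning with $s$ has a member of $Z$ that is not last. If $|Z|\ge2$, then

$$B(s)\le\frac{(k-d+1)(k-d)}{k(k-1)}\le\frac{k-d}{k}.$$

If $|Z|=1$, then $f(s)\le(k-d)/(k-d+1)$ and the product is at most $(k-d+1)/k$. Again $B(s)\le(k-d)/k$.

*Suppose that $\beta\ge d$,* witnessed by $t$. In every allowed order, $t$ is preceded by an agent with release position at least $d-1$. Hence $t$ never occupies a position below $d$, and it is blocked at steps $1,\dots,d-1$ of $s$. Extending $s$ to an allowed order shows that a second agent is blocked at steps $1,\dots,d-2$. Thus

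$$B(s)\le\frac{(k-d+1)^2}{k(k-1)}.$$

For $d=k$ this is the required bound. For $4\le d<k$ it is at most $(k-d)/k$, because

$$(k-d)(k-1)-(k-d+1)^2=(d-3)(k-d)-1\ge0.$$

Finally let $d=3<k$, and let $m\ge1$ be the number of agents other than $t$ that are never first. In every allowed order one of them precedes $t$, and the first agent is neither $t$ nor one of them. Therefore

$$\frac{|\mathcal F|}{k!}\le\frac{k-m-1}{k}\cdot\frac{m}{m+1}\le\frac{k-3}{k}.$$

The last inequality is immediate for $m\ge2$, and for $m=1$ it follows from $k\ge4$. ∎

**Proposition 4** (recognising that all orders have the same outcome).

*Proof.* Put $U=U_\varepsilon$, so that membership in $U$ is in coNP. By Lemma 1(3), all orders have the same outcome exactly when they all have outcome $U$. This is equivalent to the following condition:

> For every order $wt$ and every $x\in S_w\setminus U$, there is a $y\in U$ with $y<_t x$.

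Necessity follows from Lemma 1(2), and sufficiency from $U\subseteq S_{wt}\subseteq S_w$.

To refute the condition, guess $wt$ and $x$. Then verify $x\in S_w$, which is in $\Pi^P_{k-1}$, and $x\notin U$, which is in NP. Finally verify that every $y<_t x$ lies outside $U$, which is in $\Pi^P_2$. This gives membership in $\Pi^P_{\max\{k,3\}}$. For unbounded $k$, enumerating orders and interpretations takes polynomial space.

For hardness, take agents $1,\dots,k$ and a QBF with $d=k-1$. Take a root for each assignment of rank $d$. Attach to it the test $(1\cdots(d-1),\,d)$ and guards for "$i-1$ before $i$" for $2\le i\le k$.

Every order other than $1\cdots k$ violates a guard and kills all roots. By Lemma 3(1) and (2), the order $1\cdots k$ keeps exactly the good roots. The surviving non-root nodes do not depend on the order, by Example 3 and Lemma 3(3), since the tests omit agent $k$. Thus all outcomes coincide exactly when $\Phi$ is false. This proves $\Pi^P_k$-hardness, and PSPACE-hardness for unbounded $k$.

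For $k=2$, take instead a QBF with $d=2$ and a root for each assignment of rank $2$. Give each root a guard for "$1$ before $2$" and a child labelled $2$ for each successor. Give each such child a leaf labelled $1$ for each of its own good successors. The surviving non-root nodes are the same for both orders. The order $21$ kills all roots, while $12$ keeps exactly the good ones. This proves $\Pi^P_3$-hardness. ∎

**Propositions 5 and 6** (order-invariant queries).

*Proof.* Membership in Proposition 5 follows by choosing any order and applying the bounds of Section 2.

For membership in Proposition 6, let $\mathcal O_w$ be the set of outcomes of the orders beginning with $w$. Suppose that $|\mathcal O_w|\ge2$. By Lemma 1(3), some $O\in\mathcal O_w$ contains an answer set $x\notin U_w$. Since $x\in S_w$, we have $x\notin S_{wa}$ for some $a\notin w$. Hence $O\notin\mathcal O_{wa}$, and so $\mathcal O_{wa}\subsetneq\mathcal O_w$.

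Starting from $\varepsilon$, we thus reach a word $w$ with $|w|\le r-1$ and $|\mathcal O_w|=1$. For this word, $U_w$ is an outcome. For every other word $w'$, the set $U_{w'}$ is contained in an outcome.

An order-invariant literal is therefore a brave consequence exactly when it belongs to some $x\in U_w$ for some $w$ with $|w|\le r-1$. For such words, membership in $U_w$ is a conjunction of polynomially many $\Pi^P_r$ conditions. Guessing $w$ and $x$ gives membership in $\Sigma^P_{r+1}$.

Both lower bounds come from one construction. Given a QBF of the form (1), partition the agents into $d$ non-empty groups. Take a root $(g,u)$ for each group $g$ and each assignment $u$ of rank $d$. For every $a\in g$, attach to this root:

- for each group $g'\ne g$, a *selector*, which is a child labelled $a$ that has one leaf child labelled $b$ for each $b\in g'$;
- the test $(w,a)$ for every word $w$ that avoids $g$ and meets all other groups.

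These words have length at least $d-1$, so the tests are defined.

Fix an order $\pi$, and let $g_\pi$ be the group whose first member acts latest. If $g\ne g_\pi$, the selectors for $g_\pi$ are still alive when the first member of $g$ acts. Hence all roots $(g,u)$ die.

At a root $(g_\pi,u)$, all selectors die before any member of $g_\pi$ acts. Each member of $g_\pi$ is preceded by at least $d-1$ agents. So if $u$ is good, Lemma 3(2) shows that no test kills the root. If $u$ is not good, let $a$ be the first member of $g_\pi$ in $\pi$ and let $w$ be the prefix before it. The test $(w,a)$ is present, and the root dies by Lemma 3(1).

The surviving roots are thus the $(g_\pi,u)$ with $u$ good. Hence $G{:}\mathit{goal}$ is order-invariant, and it is a brave consequence exactly when $\Phi$ is true.

With $d=k$ singleton groups, this proves Proposition 5. The construction is polynomial in $k$ and $|\Phi|$, so it also covers unbounded $k$.

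For Proposition 6, take $d=r$ groups of two agents. Every test $(w,a)$ now omits the partner of $a$. By Lemma 3(3), and since all selectors eventually die, the surviving non-root nodes do not depend on the order. The outcome is determined by $g_\pi$, so there are at most $r$ outcomes. ∎

**Proposition 7** (disjunctive programs).

*Proof.* For disjunctive programs, membership in $S_\varepsilon$ is in coNP, so membership in $S_w$ is in $\Pi^P_{|w|+1}$. The set-theoretic arguments for the upper bounds are unchanged, and every resulting class moves up by one level.

For hardness, replace $\psi$ in (1) by $\forall Y\psi$, and call a rank-$0$ assignment good if it satisfies $\forall Y\psi$. The truth problem becomes $\Sigma^P_{d+2}$-complete. Our forests use goodness at rank $0$ only to decide which nodes are present. They keep all their properties, but recognising a node is now a coNP condition on its code $x$. By the Cook–Levin construction, we can compute in polynomial time a formula $D(x,Z)$ in disjunctive normal form such that $x$ is a node exactly when $\forall Z\,D(x,Z)$ holds.

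In the component $G$ of Lemma 2, replace the circuit for $\mathit{node}$ by the saturation encoding of Eiter and Gottlob (1995). For each $z\in Z$, use the rules

$$z;\bar z\leftarrow,\qquad z\leftarrow\mathit{node},\qquad\bar z\leftarrow\mathit{node}.$$

For each term $\theta$ of $D$, add $\mathit{node}\leftarrow\theta$, writing barred atoms for negative literals.

The rule for $\mathit{fail}$ forces every answer set to contain $\mathit{node}$, and hence all atoms $z$ and $\bar z$. For a given $x$, this saturated interpretation is a minimal model of the reduct exactly when no assignment to $Z$ falsifies $D(x,Z)$. There is again one answer set per node, and the rest of each reduction applies as before. ∎

**Proposition 8** (the level of a hierarchy).

*Proof.* The empty hierarchy is covered by Example 2, so assume that $\prec$ is non-empty.

Call $D\subseteq A$ *initial* if it contains all leaders of its members. Let $n(D)$ be the number of its members that have a follower in $D$. The admissible words are exactly the linear extensions of initial sets.

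For an admissible word $w$, the release position of $a$ is one more than the last position of a leader of $a$, or $1$ if $a$ has no leader. Suppose that $w$ enumerates an initial set $D\neq\emptyset$. Then $\nu(w)-1$ is the last position of an agent with a follower in $D$, or $0$ if there is none. Hence $\nu(w)\ge n(D)+1$. These $n(D)$ agents themselves form an initial set, so they can be listed first, and equality can be attained.

The initial sets of size $k-1$ are the sets $A\setminus\{t\}$ where $t$ has no follower. Deleting such a $t$ lowers $n(A)=n$ by the number of agents whose only follower is $t$. By transitivity, an agent that is someone's only follower has no follower itself. Therefore $\alpha=n-p+1$.

A word $wt$ is admissible exactly when $w$ is admissible, omits $t$, and contains the initial set $L_t$ of leaders of $t$. Since $n(D)$ is monotone in $D$, the minimum depth of such a $w$ is $n(L_t)+1$ if $L_t\ne\emptyset$, and $0$ otherwise. Some $L_t$ is non-empty, and $\max_t n(L_t)=q$. Therefore $\beta=q+2$. ∎

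**Proposition 9** (hierarchies in the input).

*Proof.* For membership in PSPACE, choose any linear extension and apply the bounds of Section 2.

For hardness, take a QBF of the form (1) with $d\ge2$, and the hierarchy of $d$ disjoint leader–follower pairs. The preceding proof gives $\alpha=d$. Apply the case $d=\alpha$ of the construction for Proposition 2. Admissibility and release positions are computable from the hierarchy in polynomial time. Hence the attached tests can be recognised in polynomial time, and the reduction is polynomial even though $d$ is unbounded. ∎
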